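\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Error Bound for the Dynamic Thresholding Algorithm with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic thresholding algorithm with memory (DTAM) of Sun, Zhao, Zhou and Huang recovers a sparse vector from noisy linear measurements. Their main theorem says that, under a restricted isometry condition, the error decays geometrically down to the noise level. We give a short, self-contained proof of this theorem with its original hypotheses and constants. The thresholding and projection steps are treated together by comparing residuals, and the selection rule based on generalized means needs no analysis, since it is enough that one index is selected. The same proof therefore applies to an arbitrary selection rule, under a weaker condition on the restricted isometry constant.
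\end{abstract}

\section{Introduction}

In a sparse linear inverse problem one observes
\begin{equation}\label{problem}
y=Ax+\nu,
\end{equation}
where $A\in\mathbb{R}^{m\times n}$ is known, $m<n$, the vector $\nu$ is noise, and the unknown $x$ is well approximated by its $k$ largest entries. A natural way to estimate $x$ is to solve
\begin{equation}\label{model}
\min_{v\in\mathbb{R}^n}\{\|y-Av\|_2^2:\ |\supp(v)|\le k\}.
\end{equation}

Thresholding methods for \eqref{model} alternate a gradient step with a return to the feasible set. Hard thresholding \cite{BD09,F11} keeps the largest entries. Optimal $k$-thresholding and its convex relaxation \cite{Z20,ZL21} choose the entries with regard to the residual, and have been combined with partial gradients \cite{MZKS22} and with momentum \cite{SZZ23}. Greedy methods use the gradient to select new indices, either one at a time \cite{TG07} or in batches of varying size \cite{DTDS12,ZL23}.

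DTAM, introduced by Sun, Zhao, Zhou and Huang \cite{SZZH24}, draws on both families. It forms a discounted sum of past gradients, lets a generalized mean function decide how many entries of this sum to keep, and then applies relaxed optimal thresholding and an orthogonal projection. The main result of that paper, \cite[Theorem 3.5]{SZZH24}, is an error bound under the restricted isometry property. Its proof, the only one we know of, first analyzes the selection rule by a second-order Taylor expansion. It then follows the error through each stage of an iteration, splitting it over several index sets and invoking a hard thresholding inequality from \cite{ZL21} and a projection inequality from \cite{F11,Z20}. An induction over all earlier iterates finishes the argument. Recent analyses of related algorithms \cite{MZ26,SMZ26} also chain a thresholding inequality with the projection inequality.

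We prove the same theorem from two short lemmas. The savings come from three places.
\begin{itemize}
\item[(i)] The constant $g(\gamma)$ through which the mean function enters the theorem is at most $1/\sqrt{k}$. Keeping a single largest entry already achieves this constant, so the selection rule can be ignored.
\item[(ii)] Relaxed thresholding and projection minimize the same residual. We therefore compare residuals across both steps and return to the error only once. This removes the two quoted inequalities and the splitting of the error between them.
\item[(iii)] One weighted sum of past errors contracts at exactly the rate stated in the theorem.
\end{itemize}

The tools have precedents. Residual comparison was used for exact, binary optimal thresholding in \cite[proof of Theorem 4.3]{Z20} and \cite{SZZ23}. Our point in (ii) is that it also works for the relaxed step of DTAM, because the vector being thresholded is $2k$-sparse. The averaging behind (i) is standard in the analysis of hard thresholding; see, for example, \cite{JTK14}. The reduction of a two-step recurrence to a one-step recurrence in (iii) is classical, and is used for thresholding algorithms in \cite[Lemma 3.1]{SZZM23}. From \cite{SZZH24} we retain the discounted error sums $Q_p$, the use of the optimality conditions at all past iterates, and the comparison with a binary feasible weight. No estimate from that paper is assumed.

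Section \ref{sec-prelim} collects elementary inequalities and describes DTAM. Section \ref{sec-bound} contains the proof and two by-products, and Section \ref{sec-concl} concludes.

\section{Preliminaries and the algorithm}\label{sec-prelim}

Our notation, listed in Table \ref{tab}, is compatible with \cite{SZZH24}. Ties between entries of equal magnitude may be broken arbitrarily.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab}
\smallskip
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$\|\cdot\|$ & Euclidean norm\\
$\overline{U}$ & complement of $U$ in $\{1,\dots,n\}$\\
$v_U$ & $v$ with its entries outside $U$ replaced by zero\\
$\mathcal{L}_q(v)$ & a set of $q$ indices carrying the largest magnitudes of $v$\\
$\sigma_q(v)$ & $\|v-v_{\mathcal{L}_q(v)}\|$, the distance from $v$ to the $q$-sparse vectors\\
$|v|$, \ $u\circ v$ & entrywise absolute value and entrywise product\\
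\hline
\end{tabular}
\end{table}

\subsection{Basic inequalities}

\begin{Def}[\cite{CT05}]
The restricted isometry constant $\delta_\ell$ of $A$ is the least $\delta\ge0$ such that every $\ell$-sparse vector $v$ satisfies
\begin{equation}\label{rip}
(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2 .
\end{equation}
\end{Def}

We have $0<\delta_{2k}\le\delta_{3k}$, because $n>m$ columns cannot be orthonormal. If $|U|\le \ell$, the Gram matrix of the columns indexed by $U$ has its eigenvalues in $[1-\delta_\ell,1+\delta_\ell]$. Hence, for $\supp(v)\subseteq U$ and $b\in\mathbb{R}^m$, we have the familiar estimate (cf.\ \cite{F11})
\begin{equation}\label{gram}
\big\|\big((I-A^TA)v+A^Tb\big)_U\big\|\le\delta_\ell\|v\|+\sqrt{1+\delta_\ell}\,\|b\|.
\end{equation}

Next, let $h$ be $k$-sparse and $1\le q\le k$. The $q$ largest entries of $h$ carry at least the fraction $q/k$ of $\|h\|^2$. Since $\sigma_q$ is the distance to a set, every $v\in\mathbb{R}^n$ satisfies
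\begin{equation}\label{tail}
\sigma_q(v)\le\sigma_q(h)+\|v-h\|\le\sqrt{1-q/k}\,\|h\|+\|v-h\|.
\end{equation}

\subsection{Generalized mean function}

Let $\Lambda\supset[0,1]$ be an open interval. Throughout, $f:\Lambda^k\to\mathbb{R}$ is any convex, twice continuously differentiable function that is strictly increasing in each variable and has $f(0)=0$. The functions admitted in \cite{SZZH24} are of this kind. They have the form $f=\Gamma_\theta-\Gamma_\theta(0)$, where $\Gamma_\theta(z)=\Psi^{-1}(\sum_i\theta_i\phi_i(z_i))$ is one of the convex, strictly increasing, twice continuously differentiable generalized means constructed in \cite{ZFL06}.

Put $c=\min_i\partial_if(0)$, and let $\lambda_*\ge0$ be the maximum over $[0,1]^k$ of the largest eigenvalue of $\nabla^2f$. We have $c>0$, since $t\,\partial_if(0)\le f(te_i)<0$ for small $t<0$, where $e_i$ is the $i$th unit vector. For $\gamma\in(0,1]$, the error bound depends on $f$ and $\gamma$ only through
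\[
g(\gamma)=\frac{2\gamma c}{\sqrt{\|\nabla f(0)\|^2+2\gamma c\lambda_*}+\|\nabla f(0)\|}.
\]
The denominator is at least $2\|\nabla f(0)\|\ge2c\sqrt{k}$, so
\begin{equation}\label{gbound}
0<g(\gamma)\le\gamma/\sqrt{k}\le1/\sqrt{k}.
\end{equation}

\subsection{Algorithm}

\noindent\textbf{DTAM} \cite{SZZH24}. Given $A,y,k,f$, a number $\gamma\in(0,1]$ and a forgetting factor $\beta\in[0,1)$, start from $x^0=0$ and $S^0=\emptyset$. For $p=0,1,\dots$ do the following.
\begin{itemize}
\item[S1.] With $\hat r^j=A^T(y-Ax^j)$, form $r^p=\sum_{j=0}^p\beta^{p-j}\hat r^j$ and $\Omega_i=\mathcal{L}_i(r^p)$ for $1\le i\le k$. Let $r^p_{(i,k)}\in\mathbb{R}^k$ list the entries of $(r^p)_{\Omega_i}$ indexed by $\Omega_k$. Let $q$ be the least $i\in\{1,\dots,k\}$ for which
\begin{equation}\label{rule}
f\bigg(\frac{|r^p_{(i,k)}|}{\|r^p_{(k,k)}\|}\bigg)\ge\gamma f\bigg(\frac{|r^p_{(k,k)}|}{\|r^p_{(k,k)}\|}\bigg),
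\end{equation}
and put $u^p=x^p+(r^p)_{\Omega_q}$.
\item[S2.] Put $V^p=\supp(x^p)\cup\Omega_q$. Take $S^{p+1}=V^p$ when $|V^p|\le k$. When $|V^p|>k$, take $S^{p+1}=\mathcal{L}_k(u^p\circ w^p)$, where $w^p$ solves
\begin{equation}\label{qp}
\min\Big\{\|y-A(u^p\circ w)\|^2:\ w\in[0,1]^n,\ \supp(w)\subseteq V^p,\ \sum_iw_i=k\Big\}.
\end{equation}
\item[S3.] Let $x^{p+1}$ minimize $\|y-Av\|$ subject to $\supp(v)\subseteq S^{p+1}$.
\end{itemize}
Any minimizer may be used in \eqref{qp}, and any $q\in\{1,\dots,k\}$ may be used if $r^p=0$. By the normal equations for S3, for every $j\ge0$ we have
\begin{equation}\label{orth}
|S^j|\le k,\qquad\supp(x^j)\subseteq S^j,\qquad(\hat r^j)_{S^j}=0 .
\end{equation}

\section{Error bound of DTAM}\label{sec-bound}

Let $x$ satisfy \eqref{problem}, and write
\[
S=\mathcal{L}_k(x),\qquad \nu'=y-Ax_S=Ax_{\overline S}+\nu,\qquad Q_p=\sum_{j=0}^p\beta^{p-j}\|x^j-x_S\|.
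\]
Empty sums are zero, so $Q_{-1}=0$ and $r^{-1}=0$. The proof passes through the single quantity $\|u^p-x_S\|+\|(u^p)_{\overline S}\|$. The first lemma bounds it by the past errors.

\begin{Lem}\label{lem-S1}
Whichever $q\in\{1,\dots,k\}$ is used in step S1 of iteration $p$,
\[
\|u^p-x_S\|+\|(u^p)_{\overline S}\|\le\Big(\sqrt{1-q/k}+3\delta_{3k}\Big)Q_p+\beta Q_{p-1}+\frac{3\sqrt{1+\delta_{3k}}}{1-\beta}\|\nu'\|.
\]
\end{Lem}

\begin{proof}
Fix $W=S\cup\Omega_q$. For $0\le j\le p$ define $\eta^j=x^j-x_S+(\hat r^j)_W$, and for $i\le p$ put $D_i=\sum_{j=0}^i\beta^{i-j}\|\eta^j\|$. By \eqref{orth},
\[
\eta^j=\big((I-A^TA)(x^j-x_S)+A^T\nu'\big)_{W\cup S^j}.
\]
As $|W\cup S^j|\le3k$, inequality \eqref{gram} gives
\begin{equation}\label{D}
D_p\le\delta_{3k}Q_p+\frac{\sqrt{1+\delta_{3k}}}{1-\beta}\|\nu'\|.
\end{equation}
Also by \eqref{orth}, deleting the entries indexed by $S^j$ turns $x_S-x^j$ into $x_{S\setminus S^j}$, and turns $\eta^j$ into $(\hat r^j)_W-x_{S\setminus S^j}$. Deleting entries does not increase the norm, so the vectors $h^i=\sum_{j=0}^i\beta^{i-j}x_{S\setminus S^j}$ satisfy
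\[
\supp(h^i)\subseteq S,\qquad\|h^i\|\le Q_i,\qquad\|(r^i)_W-h^i\|\le D_i\qquad(i=p-1,\,p).
\]
The set $\Omega_q$ carries the $q$ largest magnitudes of $(r^p)_W$. Hence \eqref{tail} with $h=h^p$ yields
\begin{equation}\label{missed}
\|(r^p)_{S\setminus\Omega_q}\|=\sigma_q\big((r^p)_W\big)\le\sqrt{1-q/k}\;Q_p+D_p .
\end{equation}
Since $(r^p)_{\Omega_q}=(\hat r^p)_W+\beta(r^{p-1})_W-(r^p)_{S\setminus\Omega_q}$, we can write
\[
u^p-x_S=\Big[\eta^p+\beta\big((r^{p-1})_W-h^{p-1}\big)\Big]+\Big[\beta h^{p-1}-(r^p)_{S\setminus\Omega_q}\Big].
\]
The first bracket has norm at most $\|\eta^p\|+\beta D_{p-1}=D_p$, and the second is supported in $S$. Therefore
\[
\|(u^p)_{\overline S}\|\le D_p,\qquad\|u^p-x_S\|\le\sqrt{1-q/k}\;Q_p+\beta Q_{p-1}+2D_p .
\]
Add these two bounds and apply \eqref{D}.
\end{proof}

The second lemma shows that the same quantity controls the next error. It covers steps S2 and S3 at once.

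\begin{Lem}\label{lem-S23}
If $\delta_{2k}<1$, then
\[
(1-\delta_{2k})\|x^{p+1}-x_S\|\le\|u^p-x_S\|+\|(u^p)_{\overline S}\|+\frac{2}{\sqrt{1+\delta_{2k}}}\|\nu'\|.
\]
\end{Lem}

\begin{proof}
Write $u=u^p$ and $V=V^p$, so that $\supp(u)\subseteq V$ and $|V|\le2k$. Choose a set $J$ with $V\cap S\subseteq J\subseteq V$ and $|J|=\min\{k,|V|\}$. We claim that
\begin{equation}\label{residual}
\|y-Ax^{p+1}\|\le\|y-Au_J\|+\sqrt{1+\delta_{2k}}\,\|u_{\overline S}\|.
\end{equation}
If $|V|\le k$, this holds because $u_J$ is feasible in S3. Otherwise let $z=u\circ w^p$. The vector $z_{S^{p+1}}$ is feasible in S3, and it differs from $z$ by a $2k$-sparse vector of norm $\sigma_k(z)$. Thus
\[
\|y-Ax^{p+1}\|\le\|y-Az\|+\sqrt{1+\delta_{2k}}\,\sigma_k(z).
\]
Here $\|y-Az\|\le\|y-Au_J\|$, because the indicator vector of $J$ is feasible in \eqref{qp}. Moreover $\sigma_k(z)\le\|z_{\overline S}\|\le\|u_{\overline S}\|$, because $|S|=k$ and $w^p\in[0,1]^n$. This proves \eqref{residual}.

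Both $x^{p+1}-x_S$ and $u_J-x_S=(u-x_S)_{S\cup J}$ are $2k$-sparse. So \eqref{rip}, \eqref{residual} and $y=Ax_S+\nu'$ give
\begin{align*}
\sqrt{1-\delta_{2k}}\,\|x^{p+1}-x_S\|&\le\|y-Ax^{p+1}\|+\|\nu'\|\\
&\le\sqrt{1+\delta_{2k}}\,\big(\|u-x_S\|+\|u_{\overline S}\|\big)+2\|\nu'\|.
\end{align*}
Divide by $\sqrt{1+\delta_{2k}}$ and use $1/(1+\delta_{2k})\ge1-\delta_{2k}$.
\end{proof}

To state the theorem we need the constants of \cite{SZZH24}. Put $s=\sqrt{1-g(\gamma)^2}\in[0,1)$ and
\[
R(a,b)=\frac1{1-a}\bigg(\sqrt2\,b+s(1+b)+b\sqrt{\frac{5+a}{1+a}}\bigg),\qquad a,b\in[0,1).
\]
This function is strictly increasing in $b$. It is nondecreasing in $a$, because $(1-a)\sqrt{1+a}=\sqrt{(1-a)(1-a^2)}$ decreases. Thus $R(t,t)$ increases strictly and continuously from $s$ to $+\infty$, and takes the value $1$ at exactly one point $\delta(\gamma)\in(0,1)$. This is the threshold used in \cite{SZZH24}, where $R(t,t)-1$ is called $G(t)$. The statement below is their Theorem 3.5, with their abbreviations $C_1$ and $C_2$ written out.

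\begin{Thm}[Sun, Zhao, Zhou and Huang]\label{main}
Let $y=Ax+\nu$, $\gamma\in(0,1]$ and $\delta_{3k}<\delta(\gamma)$. Put $\tilde\varrho=R(\delta_{2k},\delta_{3k})$, and assume that
\begin{equation}\label{beta}
0\le\beta<\frac{2\tilde\varrho}{\delta_{2k}+\sqrt{\delta_{2k}^2+4\tilde\varrho(1-\delta_{2k})}}-\tilde\varrho .
\end{equation}
Define
\begin{align}
\varrho&=\tilde\varrho+\beta+\frac{\beta}{(1-\delta_{2k})(\tilde\varrho+\beta)},\label{rho}\\
C_\beta&=\frac1{1-\delta_{2k}}\bigg[\frac{(\sqrt2+s)\sqrt{1+\delta_{2k}}+\sqrt{5+\delta_{2k}}}{1-\beta}+\frac2{\sqrt{1+\delta_{2k}}}+\sqrt{1+\delta_k}\bigg].\nonumber
\end{align}
Then $\tilde\varrho<1$, $\varrho<1$, and for all $p\ge0$ the iterates of DTAM obey
\begin{equation}\label{bound}
\|x^p-x_S\|\le\varrho^p\|x^0-x_S\|+\frac{C_\beta}{1-\varrho}\|\nu'\|.
\end{equation}
\end{Thm}

\begin{proof}
\emph{Part I. The rates are less than one.} Monotonicity of $R$ gives $0<\tilde\varrho\le R(\delta_{3k},\delta_{3k})<1$. The fraction in \eqref{beta} is the positive root of
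\[
P(a)=(1-\delta_{2k})a^2+\delta_{2k}a-\tilde\varrho .
\]
So, for $\beta\ge0$, condition \eqref{beta} says that $P(\alpha)<0$, where $\alpha=\tilde\varrho+\beta$. (In particular, it admits $\beta=0$.) Hence $\varrho-1=P(\alpha)/\big((1-\delta_{2k})\alpha\big)<0$.

\emph{Part II. One iteration.} By \eqref{gbound} and $q\ge1$, we have $\sqrt{1-q/k}\le s$. Since $(5+a)/(1+a)\ge3$ on $[0,1)$ and $\sqrt2+\sqrt3>3$,
\[
\sqrt{1-q/k}+3\delta_{3k}\le s+3\delta_{3k}\le(1-\delta_{2k})\tilde\varrho<1 .
\]
In particular $\delta_{3k}<1/3$, so $3\sqrt{1+\delta_{3k}}<\sqrt{12}<\sqrt2+\sqrt5$. Lemmas \ref{lem-S1} and \ref{lem-S23} now give
\begin{equation}\label{step}
\|x^{p+1}-x_S\|\le\tilde\varrho\,Q_p+\frac{\beta}{1-\delta_{2k}}Q_{p-1}+C_\beta\|\nu'\|.
\end{equation}

\emph{Part III. Contraction.} Let $\tau=\beta/\big((1-\delta_{2k})\alpha\big)$, so that $\varrho=\alpha+\tau$, and let $M_p=Q_p+\tau Q_{p-1}$. Adding $\beta Q_p$ to both sides of \eqref{step} gives $Q_{p+1}\le\alpha M_p+C_\beta\|\nu'\|$. Since $Q_p\le M_p$,
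\[
M_{p+1}=Q_{p+1}+\tau Q_p\le\varrho M_p+C_\beta\|\nu'\|.
\]
Iterating proves \eqref{bound}, because $M_0=\|x^0-x_S\|$ and $\|x^p-x_S\|\le M_p$.
\end{proof}

Part II only enlarges the constants of the two lemmas to match those of \cite{SZZH24}. Without this enlargement we obtain a statement in which $f$ and $\gamma$ do not appear.

\begin{Cor}\label{cor}
Let $1\le q_0\le k$, and replace \eqref{rule} by any rule that chooses $q\in\{q_0,\dots,k\}$ at each iteration. Suppose that
\begin{equation}\label{newric}
\delta_{3k}<\tfrac14\Big(1-\sqrt{1-q_0/k}\Big),
\end{equation}
as is the case when $\delta_{3k}\le q_0/(8k)$. Redefine
\[
\tilde\varrho=\frac{\sqrt{1-q_0/k}+3\delta_{3k}}{1-\delta_{2k}},\qquad
C_\beta=\frac1{1-\delta_{2k}}\bigg[\frac{3\sqrt{1+\delta_{3k}}}{1-\beta}+\frac2{\sqrt{1+\delta_{2k}}}\bigg].
\]
Then, for every $\beta$ satisfying \eqref{beta}, the number $\varrho$ in \eqref{rho} is less than $1$ and \eqref{bound} holds.
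\end{Cor}

\begin{proof}
Condition \eqref{newric} gives $0<\tilde\varrho<1$, and the two lemmas give \eqref{step} with the new constants. The argument with $P$ in Part I, and all of Part III, use nothing else.
\end{proof}

\begin{Rem}
With $q_0=1$ the corollary applies to DTAM itself, and \eqref{newric} is weaker than $\delta_{3k}<\delta(\gamma)$. Indeed, at $t=\delta(\gamma)$ the equation $R(t,t)=1$ gives $1-t>s+3t$. By \eqref{gbound},
\[
\delta(\gamma)<\tfrac14(1-s)\le\tfrac14\min\Big\{1-\sqrt{1-1/k},\ \gamma^2/k\Big\}.
\]
For $\gamma=0.1$, the default in the experiments of \cite{SZZH24}, this means $\delta(\gamma)<1/(400k)$, whereas the corollary allows $\delta_{3k}\le1/(8k)$.
\end{Rem}

\begin{Rem}
It is observed in \cite[Remark 3.10]{SZZH24} that the theorem extends to other rules that guarantee $\|(r^p)_{\Omega_q}\|\ge g\|(r^p)_{\Omega_k}\|$ for some constant $g\in(0,1]$, which may exceed $1/\sqrt k$. Our proof covers this extension after a change to \eqref{missed}. With $s=\sqrt{1-g^2}$, the guarantee and $\|(r^p)_{\Omega_k}\|\ge\|(r^p)_S\|$ give
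\[
\|(r^p)_{S\setminus\Omega_q}\|^2\le\|(r^p)_W\|^2-g^2\|(r^p)_S\|^2=\|s\,(r^p)_S+(r^p)_{W\setminus S}\|^2 .
\]
The linear map $v\mapsto s\,v_S+v_{\overline S}$ has norm at most one and sends $h^p$ to $s\,h^p$. Hence $\|(r^p)_{S\setminus\Omega_q}\|\le s\,Q_p+D_p$. Lemma \ref{lem-S1} then holds with $s$ in place of $\sqrt{1-q/k}$, which is all that Part II needs.
\end{Rem}

\section{Conclusions}\label{sec-concl}

The error bound for DTAM follows, with its original constants, from one estimate for the search step and one comparison of residuals. The proof uses only the definition of the restricted isometry constants, the optimality of the two subproblems and elementary properties of best $q$-term approximation. It also shows that the guarantee does not depend on the generalized mean function: every rule that keeps between one and $k$ of the largest entries of the search direction satisfies it.

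\end{document}
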